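\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Dob}{\mathsf{Dob}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{A Short Proof of Dimension-Independent Wasserstein Contraction for a Geodesic Random Walk on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schär and Stier proved that a geodesic random walk on the $d$-sphere contracts the Wasserstein distance at a rate bounded away from one, uniformly in $d$. We give a simpler proof, which also lowers the uniform bound from $7/8$ to $2/\pi$. Once a random sign is split off, two steps of the walk can be coupled so that their difference always points in the same direction. The cost of the coupling is then the distance between two mean vectors. A variant of the coupling shows that $2/\pi$ is the best dimension-independent bound and that the true rate increases with $d$, which confirms a conjecture of Schär and Stier.

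\medskip
\noindent\textbf{MSC2020 subject classifications:} 60G50; 60J05; 65C05.
\end{abstract}

\section{Introduction} \label{Sec:intro}

This note concerns a Markov chain on the unit sphere
\[
	\sph^d := \{x \in \R^{d+1} \mid \norm{x} = 1\}, \qquad d \geq 2,
\]
with $\norm{\cdot}$ the Euclidean norm. In each step the chain, known as a geodesic random walk, jumps to a uniformly random point of a uniformly random great circle through its present position.

Schär and Stier \cite[Theorem 4.1]{SS} showed that the Wasserstein contraction rate of this walk is at most
\begin{equation}
	\rho_d := \frac{1}{2\pi} \int_0^{2\pi} \sqrt{\cos^2(\omega) + \frac{\sin^2(\omega)}{d}} \; \dd\omega ,
	\label{Eq:rho_d}
\end{equation}
and deduced the bound $7/8$ for all $d \geq 2$. We contribute a short proof of their theorem by a different coupling. It yields the bound $2/\pi$, which is smaller than $\rho_d$ in every dimension (Theorem \ref{Thm:main} and Corollary \ref{Cor:SS}).

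To fix notation, write $\sigma_d$ for the surface measure on $\sph^d$ and $\U(A)$ for the uniform distribution on a set $A$. The directions in which a great circle can leave $x \in \sph^d$ form the subsphere $\sph^{d-1}_x := \{z \in \sph^d \mid x^\top z = 0\}$, whose surface measure we call $\sigma_{d-1}^{(x)}$. The transition kernel $P$ of the walk is defined by letting $P(x,\cdot)$ be the law of
\begin{equation}
	\cos(\Theta)\, x + \sin(\Theta)\, Z ,
	\qquad \Theta \sim \U([0,2\pi]), \; Z \sim \U(\sph^{d-1}_x) \text{ independent.}
	\label{Eq:GRW}
\end{equation}

Section \ref{Sec:motivation} relates our argument to earlier work and recalls where the walk is used. Section \ref{Sec:BG} collects the definitions we need. The whole proof is in Section \ref{Sec:main}. In Section \ref{Sec:discussion}, on which that proof does not depend, we determine the exact contraction rate.

\section{Motivation} \label{Sec:motivation}

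Dimension-free contraction of geodesic walks was studied by Mangoubi and Smith \cite{MS}, who treat steps of a fixed length on positively curved manifolds. For the walk \eqref{Eq:GRW}, the only earlier proof of the bound \eqref{Eq:rho_d} that we know of is the original one in \cite{SS}. There $P(x,\cdot)$ is carried to $P(y,\cdot)$ by a rotation in the plane of $x$ and $y$. A rotation moves different points in different directions, so its cost has to be computed and estimated. This involves a formula for the displacement of each point, a second moment on $\sph^{d-1}_x$ and Jensen's inequality, and it leads to the elliptic integral \eqref{Eq:rho_d}, which is then evaluated numerically.

We use a reflection instead, which moves all points along parallel lines. If the transported mass all moves the same way along these lines, the cost follows from linearity of expectation, and none of the steps just listed is needed. What we need in exchange is the monotonicity of a density, which can be read off in polar coordinates.

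The coupling we use is a known one: keep the mass that two laws have in common and reflect the rest. It is a discrete-time relative of the reflection coupling of Lindvall and Rogers \cite{LR}, and appears for Gaussian steps in Eberle and Majka \cite[Section 2.4]{EM} and in Bou-Rabee, Eberle and Zimmer \cite{BEZ}. In the Gaussian case, the fact that its cost is the distance between the means is \cite[Lemma 2.7(i)]{EM}. This does not carry over directly to $P(x,\cdot)$, which has peaks at both $x$ and $-x$ and has mean zero. Our observation is that it does carry over once a random sign has been removed from the step.

Interest in the walk comes largely from slice sampling. For a constant target density, \emph{geodesic slice sampling on the sphere} \cite{GSSS} has transition kernel $P$. For a rotationally invariant target, \emph{Gibbsian polar slice sampling} \cite{GPSS} updates its direction by a step of the walk. Both connections are explained in \cite[Section 2]{SS}. Rudolf and Schär \cite{RS} recently proved dimension-independent spectral gaps for the latter sampler, using the lower bound $1/8$ on the spectral gap of $P$ that follows from \cite{SS}. By Theorem \ref{Thm:main}, this input may be replaced by $1 - 2/\pi > 0.36$.

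\section{Background on Wasserstein Contraction} \label{Sec:BG}

We work with the same notions as \cite[Section 3]{SS}, phrased in terms of random variables. A \emph{coupling} of two probability measures $\xi_1, \xi_2$ on $\sph^d$ is a random pair $(V,W)$ with $V \sim \xi_1$ and $W \sim \xi_2$. The Wasserstein distance $\W(\xi_1,\xi_2)$ is the infimum of the cost $\E\norm{V - W}$ over all couplings. The \emph{Dobrushin coefficient}, or \emph{Wasserstein contraction rate}, of $P$ is
\begin{equation}
	\Dob(P) := \sup_{x \neq y} \frac{\W(P(x,\cdot),P(y,\cdot))}{\norm{x-y}} ,
	\label{Eq:Dob}
\end{equation}
and $P$ is called \emph{Wasserstein contractive with rate bound} $\rho$ when $\Dob(P) \leq \rho < 1$. In that case each step shrinks the Wasserstein distance to the stationary law $\U(\sph^d)$ by the factor $\rho$, and the spectral gap of the reversible kernel $P$ is at least $1-\rho$, see \cite[Propositions 20 and 30]{Ollivier}. Only the definitions are used below.

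\section{Main Result} \label{Sec:main}

We prove the following strengthened form of the theorem of Schär and Stier.

\begin{theorem} \label{Thm:main}
	In every dimension $d \geq 2$, the kernel $P$ given by \eqref{Eq:GRW} satisfies $\Dob(P) \leq 2/\pi$.
\end{theorem}

The integrand in \eqref{Eq:rho_d} lies strictly between $\abs{\cos(\omega)}$ and $1$ for almost all $\omega$, so that $2/\pi < \rho_d < 1$. Since also $2/\pi < 7/8$, we recover \cite[Theorem 4.1 and Corollary 4.2]{SS}.

\begin{corollary}[Schär and Stier] \label{Cor:SS}
	In every dimension $d \geq 2$, the kernel $P$ is Wasserstein contractive with rate bound $\rho_d$, and also with rate bound $7/8$.
\end{corollary}

To prepare the proof, we fold the step \eqref{Eq:GRW} onto the hemisphere around $x$. Let $Q(x,\cdot)$ be the law of
\[
	X := \cos(\Omega)\, x + \sin(\Omega)\, Z ,
	\qquad \Omega \sim \U([0,\pi/2]), \; Z \sim \U(\sph^{d-1}_x) \text{ independent.}
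\]
The four points $\pm\cos(\Omega)\,x \pm \sin(\Omega)\,Z$ are uniform on the four quarters of the great circle, and $-Z$ has the same law as $Z$. Hence, for a uniform sign $S \in \{-1,1\}$ independent of $X$,
\begin{equation}
	SX \sim P(x,\cdot)
	\qquad \text{and} \qquad
	\E X = \E(\cos\Omega)\, x = \frac{2}{\pi}\, x .
	\label{Eq:fold}
\end{equation}
In the polar coordinates $v = \cos(\omega) x + \sin(\omega) z$, where $0 < \omega < \pi$ and $z \in \sph^{d-1}_x$, the surface measure is $\sigma_d(\dd v) = \sin^{d-1}(\omega) \, \dd\omega \, \sigma_{d-1}^{(x)}(\dd z)$. So $Q(x,\cdot)$ has the $\sigma_d$-density $q_x(v) := q(x^\top v)$, where
\[
	q(t) := \begin{cases}
		0 , & -1 \leq t \leq 0 , \\
		c_d\, (1-t^2)^{-(d-1)/2} , & 0 < t < 1 ,
	\end{cases}
\]
and $c_d > 0$ is a normalizing constant (we disregard the null set $\{v = x\}$). All that matters about $q$ is that it is nondecreasing.

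\begin{lemma} \label{Lem:one_way}
	For distinct $x,y \in \sph^d$ there is a coupling $(X,Y)$ of $Q(x,\cdot)$ and $Q(y,\cdot)$ in which $X - Y$ is almost surely a nonnegative multiple of $e := (x-y)/\norm{x-y}$.
\end{lemma}

\begin{proof}
	The reflection $Rv := v - 2(e^\top v)\, e$ preserves $\sigma_d$ and swaps $x$ with $y$, so it swaps $q_x$ with $q_y$. Draw $X \sim Q(x,\cdot)$. Given $X$, put $Y := X$ with probability $\min\{1, q_y(X)/q_x(X)\}$, and $Y := RX$ otherwise. Adding up the two cases, we find that $Y$ has the density
	\[
		\min\{q_x,q_y\} + (q_x - q_y)^+ \circ R
		= \min\{q_x,q_y\} + (q_y - q_x)^+
		= q_y .
	\]
	In the first case $X - Y = 0$. The second case requires $q(x^\top X) > q(y^\top X)$, which forces $e^\top X > 0$ because $q$ is nondecreasing. Then $X - Y = 2(e^\top X)\, e$ is a positive multiple of $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
	Let $x \neq y$, take $(X,Y)$ from Lemma \ref{Lem:one_way}, and let $S$ be a uniform sign independent of this pair. As $X - Y$ always points in the same direction, the mean of its norm is the norm of its mean. Thus \eqref{Eq:fold} gives
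	\[
		\W(P(x,\cdot),P(y,\cdot))
		\leq \E\norm{SX - SY}
		= \E\norm{X - Y}
		= \norm{\E X - \E Y}
		= \frac{2}{\pi} \norm{x - y} .
		\qedhere
	\]
\end{proof}

\section{Discussion} \label{Sec:discussion}

We close with two remarks. The first is that the number $2/\pi$, which arises in \cite[Section 5]{SS} as the limit of $\rho_d$, has a meaning in each fixed dimension. By the triangle inequality, no coupling costs less than the distance between the means. The coupling of Lemma \ref{Lem:one_way} is therefore optimal, and the folded walk has $\Dob(Q) = 2/\pi$ for all $d \geq 2$.

The second concerns the conjecture, also from \cite[Section 5]{SS}, that $\Dob(P)$ is either constant or increasing in $d$. The only loss in our proof comes from using the same sign in both steps. Working with two mirrors removes this loss and settles the conjecture. To verify optimality we use the classical method of exhibiting a Kantorovich potential; see \cite{PR} for other explicit $L^1$-optimal couplings.

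\begin{proposition} \label{Prop:exact}
	Let $d \geq 2$ and let $T$ be the first coordinate of a uniform point of $\sph^{d-1}$. Then
	\begin{equation}
		\Dob(P) = \frac{2}{\pi}\, \E\left( \frac{1 - T^2}{\sqrt{1 + T^2}} \right) .
		\label{Eq:exact}
	\end{equation}
	This quantity is strictly increasing in $d$ and tends to $2/\pi$ as $d \to \infty$.
\end{proposition}

\begin{proof}
	We have $P(-y,\cdot) = P(y,\cdot)$, and $-y$ is closer to $x$ than $y$ is if $x^\top y < 0$. So in \eqref{Eq:Dob} it suffices to consider pairs with $x^\top y \geq 0$. These have the form
	\[
		x = \cos(\beta)\, a + \sin(\beta)\, e , \qquad y = \cos(\beta)\, a - \sin(\beta)\, e
	\]
	with $a, e$ orthonormal and $0 < \beta \leq \pi/4$.

	\emph{An optimal coupling.} By \eqref{Eq:fold}, $P(x,\cdot)$ has the density $p_x(v) := q(\abs{x^\top v})/2$. Reflection in $e^\perp$ swaps $x$ with $y$, and reflection in $a^\perp$ swaps $x$ with $-y$, so each of them swaps $p_x$ with $p_y$. Let $M$ reflect every point in the nearer of these two hyperplanes (in $e^\perp$ in case of a tie). Both reflections preserve $\abs{a^\top v}$ and $\abs{e^\top v}$. Hence $M$ is an involution that preserves $\sigma_d$ and swaps $p_x$ with $p_y$. The construction of Lemma \ref{Lem:one_way}, with $p_x, p_y, M$ in place of $q_x, q_y, R$, thus yields a coupling $(V,W)$ of $P(x,\cdot)$ and $P(y,\cdot)$. In it, either $W = V$, or $W = M(V)$ and $\abs{x^\top V} > \abs{y^\top V}$. The last inequality is equivalent to $(a^\top V)(e^\top V) > 0$.

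	Consider the function
	\[
		f(v) := \frac{\abs{(a+e)^\top v} - \abs{(a-e)^\top v}}{2}
		= \operatorname{sgn}\big( (a^\top v)(e^\top v) \big) \min\{\abs{a^\top v}, \abs{e^\top v}\} .
	\]
	It is $1$-Lipschitz on $\R^{d+1}$, being continuous and piecewise linear with gradients $\pm a, \pm e$. So every coupling of $P(x,\cdot)$ and $P(y,\cdot)$ costs at least $\E f(V) - \E f(W)$. Moreover, $f \circ M = -f$ and $\norm{v - M(v)} = 2\abs{f(v)}$. As $f(V) > 0$ whenever $W \neq V$, we get $\norm{V - W} = f(V) - f(W)$, so our coupling attains this lower bound. Since $W$ has the same law as $M(V)$, it follows that
	\[
		\W(P(x,\cdot),P(y,\cdot)) = 2\, \E f(V) = \E\abs{(a+e)^\top V} - \E\abs{(a-e)^\top V} .
	\]

	\emph{Its cost.} Put $s := \sin(2\beta)$. Then $((a \pm e)^\top x)^2 = 1 \pm s$, and the component of $a \pm e$ orthogonal to $x$ has squared norm $1 \mp s$. For $Z \sim \U(\sph^{d-1}_x)$, the variable $((a \pm e)^\top Z)^2$ is therefore distributed as $(1 \mp s) T^2$. Using \eqref{Eq:GRW} and the identity $\E\abs{A\cos(\Theta) + B\sin(\Theta)} = \frac{2}{\pi}\sqrt{A^2 + B^2}$ for $A, B \in \R$, we obtain
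	\begin{align*}
		\W(P(x,\cdot),P(y,\cdot))
		&= \frac{2}{\pi}\, \E\left( \sqrt{1 + s + (1-s)T^2} - \sqrt{1 - s + (1+s)T^2} \right) \\
		&= \frac{2}{\pi}\, \E\left( \sqrt{1+T^2}\; \varphi(Ks) \right) ,
	\end{align*}
	where $K := (1-T^2)/(1+T^2) \in [0,1]$ and $\varphi(u) := \sqrt{1+u} - \sqrt{1-u}$. In the same notation, $\norm{x-y} = 2\sin(\beta) = \varphi(s)$. The function $\varphi$ is convex on $[0,1]$, with $\varphi(0) = 0$ and $\varphi'(0) = 1$. Hence $\varphi(Ks)/\varphi(s)$ is at most $K$ and tends to $K$ as $s \downarrow 0$. By bounded convergence, the supremum in \eqref{Eq:Dob} equals $\frac{2}{\pi}\E(K\sqrt{1+T^2})$, which is \eqref{Eq:exact}.

	\emph{Dependence on $d$.} Realize $T^2$ as $N_1^2/(N_1^2 + \dots + N_d^2)$ with independent standard normal variables $N_1, N_2, \dots$. Almost surely, this ratio decreases strictly to $0$ as $d$ grows. The function $u \mapsto (1-u)/\sqrt{1+u}$ is continuous and strictly decreasing on $[0,1]$, with value $1$ at $0$. The remaining two claims follow.
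\end{proof}

In particular, the constant in Theorem \ref{Thm:main} cannot be replaced by any smaller number that is independent of the dimension.

\end{document}
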